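# Quantile Extrapolation of Log-Concave Kernel Estimators: Genuine Distribution Functions of Arbitrarily High Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Combining kernel distribution function estimators with different bandwidths can cancel their leading bias, but no differentiable pointwise rule that does so always returns a distribution function. We combine their quantile functions instead. For symmetric log-concave kernels we determine all weights for which the result is monotone for every sample. Richardson extrapolation over the bandwidths $h,ah,a^2h,\dots$ has this property at all orders if and only if $a\ge(1+\sqrt5)/2$.

When the kernel also has compact support and the distribution has a density and a finite mean, we expand the mean integrated squared error to second order. With $m\ge2$ bandwidths, $a\ge2$ and suitable $h$, the gain over the empirical distribution function is at least of order $n^{-4m/(4m-1)}$ for each unimodal density in the Sobolev space $H^{2m-1}$. With two bandwidths and a kernel of kurtosis at least 3, the estimator has the same second-order variance as the corresponding fourth-order kernel estimator, and strictly smaller leading integrated squared bias at every log-concave density in $H^3$.

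*Key Words and Phrases:* Bias Reduction, Dispersive Order, Distribution Function, Kernel Method, Log-concavity, Quantile Function, Richardson Extrapolation.

## 1. Introduction

An estimated distribution function is often used to compute quantiles and hazard rates, or to draw new samples. For these purposes it should be a distribution function itself. This requirement conflicts with the usual ways of reducing smoothing bias.

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and density $f$, and let $F_n$ be the empirical distribution function. For a symmetric density $K$ with distribution function $W$ and moments $\mu_j$, Nadaraya (1964) introduced

$$\hat F_h(x)=\frac1n\sum_{i=1}^nW\Big(\frac{x-X_i}{h}\Big).\tag{1}$$

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and $MISE(\hat F)=E\|\hat F-F\|^2$. For smooth $F$, the best bandwidth makes $MISE(F_n)-MISE(\hat F_h)$ of order $n^{-4/3}$ (Swanepoel, 1988; Jones, 1990).

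Kernels of order $2m$ raise this gain to $n^{-4m/(4m-1)}$, the rate of the second-order minimax theory of Golubev and Levit (1996). See also Berg and Politis (2009), Chacón *et al.* (2014) and Oryshchenko (2018). Such kernels arise from linear extrapolation in the bandwidth (Schucany and Sommers, 1977). The estimates need not be monotone. They can be repaired by truncation or rearrangement (Glad *et al.*, 2003; Chernozhukov *et al.*, 2009), generally at the cost of smoothness.

Several nonlinear methods aim to make the repair unnecessary. They include the fourth-order estimators of Swanepoel and Van Graan (2005) and Janssen *et al.* (2007), and the high-order data sharpening of Hall and Minnotte (2002). Following Terrell and Scott (1980), Fauzi and Maesono (2017) proposed the geometric extrapolation

$$[\hat F_h(x)]^{a^2/(a^2-1)}[\hat F_{ah}(x)]^{-1/(a^2-1)},\tag{2}$$

which is nonnegative and uses only standard kernel estimators. They left open how to choose $h$ and $a$ together.

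This paper asks whether extrapolation alone can give a genuine distribution function, and up to what order. In section 2 we show that (2) and all similar rules fail to be monotone. For log-concave kernels, however, extrapolation of the *quantile functions* succeeds at every order, and we characterize the weights that work. For compactly supported kernels we then derive the MISE on the whole line. Section 3 treats the choice of $h$ and $a$. The proofs are in the appendices.

Some ingredients are known. Averaging quantile functions with positive weights is called Vincentization (Genest, 1992). Jochmans and Weidner (2024) correct quantiles of noisy data by a two-term jackknife, and Liang (2025) expands the transport map that removes Gaussian noise. Our Lemma 1 is a case of the theorem of Lewis and Thompson (1981) on the dispersive order. To our knowledge, the monotonicity criterion, the stability bound and the risk results below are new. Repaired higher-order kernels attain the same rates, and we do not claim faster ones.

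## 2. MISE Reduction by Quantile Extrapolation

Fix $m\ge2$ and $1=a_1<\dots<a_m$. Let $H^k$ be the space of functions whose weak derivatives of orders $0,\dots,k$ lie in $L^2(\mathbb R)$. For $f\in H^k$, define on $\{f>0\}$

$$\rho_k=\max_{1\le j<k}|f^{(j)}/f|^{1/j},\qquad \omega_k=f\rho_k^k,$$

and let both be zero elsewhere. Each result states which of the following assumptions it uses.

- **A1.** $K$ is a symmetric log-concave density.
- **A2.** $K$ vanishes outside $[-1,1]$.
- **A3.** $F$ is absolutely continuous with a finite mean, $h\to0$ and $nh\to\infty$.
- **A4.** $f\in H^{2m-1}$.
- **A5.** $\omega_{2m-1}\in L^2(\mathbb R)$.

The uniform, Epanechnikov and biweight kernels satisfy A1 and A2. The Gaussian and logistic kernels satisfy A1.

We start with rules that combine the estimators at a common point $x$.

**THEOREM 2.1.** *Assume A1. Suppose that $\Psi(u,\dots,u)=u$ for $0<u<1$, and that at some point $(u_0,\dots,u_0)$ with $0<u_0<1$ the function $\Psi$ is differentiable, with a gradient $(t_1,\dots,t_m)$ satisfying $\sum t_ja_j^2=0$. Then for every $h$ and all large $n$ there is a sample for which $\Psi(\hat F_{a_1h}(x),\dots,\hat F_{a_mh}(x))$ fails to be nondecreasing in $x$.*

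**Remark 1.** The condition on the gradient is exactly what cancels the $h^2$ term of the bias. The theorem therefore covers linear extrapolation, the estimator (2), and their logit and probit analogues.

We now combine the estimators at a common probability level. For any distribution function $F$, let $Q_b$ be the left-continuous quantile function of $K_b*F$, where $K_b=K(\cdot/b)/b$. For weights with $\sum t_j=1$, put

$$\tilde Q(u)=\sum_{j=1}^mt_jQ_{a_jh}(u),\qquad0<u<1.\tag{3}$$

When $\tilde Q$ is nondecreasing, let $T_hF$ be the distribution function with quantile function $\tilde Q$. The proposed estimator is

$$\tilde F_h=T_hF_n.$$

Bias reduction calls for the *Richardson weights*

$$t_j=\prod_{i\ne j}\frac{a_i^2}{a_i^2-a_j^2},\tag{4}$$

which satisfy $\sum t_ja_j^{2l}=0$ for $1\le l<m$ and alternate in sign. Whether (3) is monotone depends on the partial sums

$$S_k=\sum_{j\le k}t_ja_j.$$

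We also write $S=\min_kS_k$ and $D=\sum_j|t_j|a_j$.

**THEOREM 2.2.** *Let $\sum t_j=1$ and $h>0$.*

*(i) Under A1, the function (3) computed from $F_n$ is nondecreasing for every $n$ and every sample if and only if $S\ge0$.*

*(ii) Assume A1 and $S>0$. For every distribution function $F$, both $\tilde Q-SQ_h$ and $DQ_h-\tilde Q$ are nondecreasing, and $T_hF$ has a density bounded by $K(0)/(Sh)$. For all distribution functions $F$ and $G$,*

$$\|T_hF-T_hG\|_\infty\le\frac DS\,\|F-G\|_\infty.\tag{5}$$

*(iii) If $K$ is a positive, continuously differentiable density that is not log-concave, then monotonicity fails for some rule with $m=2$ and $S>0$ and some sample of size two.*

**Remark 2.** Let $\hat f_b=\hat F_b'$. In case (ii), wherever the densities on the right are continuous and positive, the density of $\tilde F_h$ is the weighted harmonic mean

$$\tilde f_h(\tilde Q(u))=\Big[\sum_j\frac{t_j}{\hat f_{a_jh}(Q_{a_jh}(u))}\Big]^{-1}.\tag{6}$$

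It integrates to one, and it lies between $1/D$ and $1/S$ times $\hat f_h(Q_h(u))$. With the Gaussian kernel it is positive and real analytic on $\mathbb R$ for every sample.

**THEOREM 2.3.** *Assume A1, and take $a_j=a^{j-1}$ with $a>1$ and the weights (4).*

*(i) If $m=2$, then $S>0$ for every $a$.*

*(ii) If $a\ge(1+\sqrt5)/2$, then $S>0$ for every $m$. If $a<(1+\sqrt5)/2$, then $S<0$ for all large $m$.*

*(iii) If $a\ge2$, then $D/S\le9$ for every $m$.*

Thus doubling the bandwidths gives genuine distribution functions at every order, with a stability constant that does not depend on the order.

We turn to the MISE. Define the smoothing bias, the equivalent kernel and its variance constant by

$$B_h=T_hF-F,\qquad L=\sum_jt_jK_{a_j},\qquad \psi=\frac12\iint|y-z|L(y)L(z)\,dy\,dz.$$

The next theorem needs no smoothness, boundedness or positivity of $f$.

**THEOREM 2.4.** *Under A1–A3 and $S>0$,*

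$$MISE(\tilde F_h)=MISE(F_n)+\|B_h\|^2-\psi\frac hn+o\Big(\|B_h\|^2+\frac hn\Big).\tag{7}$$

*For the weights (4) with $a_j=a^{j-1}$ and $a\ge2$, we have $\psi>0$ for every $m$.*

**Remark 3.** For $m=2$ and the weights (4), $\psi=2\{(a^4+a)r_1-a^2r_2\}/(a^2-1)^2$ in the notation of Fauzi and Maesono (2017). Their estimator has the same linear part. The variances and covariance in their Appendix A3 add up to this constant, which differs from the one printed in their equation (11). We do not use their results.

At a point where $f$ is positive and smooth,

$$Q_h(F(x))=x+c_1(x)h^2+\dots+c_m(x)h^{2m}+o(h^{2m}).$$

Here $c_m$ is a polynomial in $f'/f,\dots,f^{(2m-1)}/f$ whose coefficients depend only on $K$. Under A4 we define $c_m$ by this polynomial and set

$$\beta=(-1)^m\Big(\prod_ja_j^2\Big)fc_m,$$

with $\beta=0$ on $\{f=0\}$. For $m=2$ and $a_2=a$,

$$\beta=-\frac{a^2\mu_4}{24}\Big[f'''-\theta\Big(\frac{f'^2}{f}\Big)'\Big],\qquad\theta=\frac{3\mu_2^2}{\mu_4}.\tag{8}$$

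We say that $f$ has *monotone tails* if it is positive on some compact interval, nondecreasing to the left of that interval and nonincreasing to its right. All continuous unimodal densities and all finite normal mixtures have this property.

**THEOREM 2.5.** *Assume A1–A3, the weights (4) and $S>0$.*

*(i) Under A4 and A5, $h^{-2m}B_h\to\beta$ in $L^2$, and hence*

$$MISE(\tilde F_h)=MISE(F_n)+h^{4m}\|\beta\|^2-\psi\frac hn+o\Big(h^{4m}+\frac hn\Big).\tag{9}$$

*(ii) If $f$ has monotone tails, then A4 implies A5.*

*(iii) For every density $f\in H^3$ and every $h>0$,*

$$\|B_h\|^2\le C\Big(h^7\int|f''f'''|+h^8\|f'''\|^2\Big),\tag{10}$$

*where $C$ depends only on $K$ and the $a_j$.*

**Remark 4.** Suppose $\psi>0$. For suitable $h$, (9) gives a gain at least of order $n^{-4m/(4m-1)}$. By (10), a gain at least of order $n^{-7/6}$ is available for every $f\in H^3$ with a finite mean, whatever its zeros. Condition A5 is an integrated version of the flatness condition of Ray and Schmidt-Hieber (2017).

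The exponent 7 in (10) reflects a general obstruction. Call $F\mapsto T_hF$ a *smooth local rule* if, for continuous $f$, the output has density $\Gamma(f(x+h\,\cdot))$, where:

- $\Gamma$ is a nonnegative, positively homogeneous functional of nonnegative continuous functions on a fixed interval $[-R,R]$;
- $\Gamma$ is continuous on the nonzero nonnegative quadratics;
- at $p(y)=y^2$ there is an integrable $\gamma$ with $\Gamma(p+\varepsilon g)=\Gamma(p)+\varepsilon\int\gamma g+o(\varepsilon)$ as $\varepsilon\downarrow0$, for every continuous $g$ that keeps $p+\varepsilon g$ nonnegative for small $\varepsilon$.

By (6), quantile extrapolation is such a rule under A1, A2 and $S>0$.

**THEOREM 2.6.** *For every smooth local rule there are $c>0$ and a set of densities, bounded in $H^3$, on which $\sup\|T_hF-F\|^2\ge ch^7$ for all small $h$.*

Next we compare $\tilde F_h$ with the linear extrapolation $\sum t_j\hat F_{a_jh}$, which is the kernel estimator with kernel $L$. For $m=2$ the latter satisfies (9) with the same $\psi$, and with $\beta$ replaced by $\beta_L=-a^2\mu_4f'''/24$.

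**THEOREM 2.7.** *Assume A1–A3, $m=2$, the weights (4) and $\mu_4\ge3\mu_2^2$. For every log-concave density $f\in H^3$ we have $\|\beta\|<\|\beta_L\|$. Consequently, if $\liminf nh^7>0$, then $\tilde F_h$ has strictly smaller MISE than the linear extrapolation for all large $n$.*

**Remark 5.** The bandwidths covered include those of the optimal order $n^{-1/7}$. The kernel $2(1-|y|)_+^3$ satisfies the assumptions. Kernels with smaller kurtosis can also give an improvement. For the Epanechnikov kernel and a normal density, (8) gives $\|\beta\|^2/\|\beta_L\|^2=88/375$, so when $\psi>0$ the optimized gain is larger by about 23%.

The same construction gives genuine densities of every order.

**THEOREM 2.8.** *Assume A1–A3, the weights (4) and $S>0$. Let $K$ be absolutely continuous with $K'$ of bounded variation, and let $f\in H^{2m}$ have monotone tails. Then $\beta\in H^1$ and*

$$E\|\tilde f_h-f\|^2=(1+o(1))\Big(h^{4m}\|\beta'\|^2+\frac{\|L\|^2}{nh}\Big).$$

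## 3. Choice of the Smoothing Parameters

Suppose that $\psi>0$ and $\|\beta\|>0$. The two bandwidth-dependent terms of (9) have their smallest sum at

$$h_*=\Big(\frac{\psi}{4mn\|\beta\|^2}\Big)^{1/(4m-1)},\tag{11}$$

where the gain is $(1-\frac1{4m})\psi h_*/n$. This gain depends on the $a_j$ only through $\psi/(\prod a_j)^{1/m}$, and it increases with that quantity. The best ratios therefore do not depend on $F$. For example, the uniform kernel with $m=2$ has

$$\psi=\frac{a(2a+1)}{6(a+1)^2},$$

and the best ratio is $a=(3+\sqrt{17})/4$.

Only $h$ has to be estimated. Take a pilot bandwidth $b\to0$ with $b\ge n^{-1/(8m^2)}$. In (11), replace $\|\beta\|$ by $b^{-2m}\|\tilde F_b-F_n\|$, and let $\hat h$ be the smaller of the result and 1.

**THEOREM 3.1.** *Assume A1, A2, A4, A5, a finite mean and the weights (4). If $S$, $\psi$ and $\|\beta\|$ are positive, then*

$$MISE(\tilde F_{\hat h})=MISE(F_n)-\Big(1-\frac1{4m}+o(1)\Big)\psi\frac{h_*}n.$$

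**Remark 6.** The left side is the risk of the estimator with its random bandwidth, computed from the same sample. The theorem needs no smoothness beyond that used for (9).

## 4. Conclusion

With a symmetric log-concave kernel, extrapolation of quantiles is monotone for all samples exactly when the partial sums $S_k$ are nonnegative. Geometric bandwidths meet this condition at all orders exactly when their ratio is at least the golden ratio. Strictly positive partial sums also give the stability bound (5), on which the MISE expansions rest.

Those expansions are proved for a fixed distribution, a fixed order and a compactly supported kernel. Their extension to the Gaussian kernel, and the choice of $m$ from the data, remain open.

## A Appendices

The letter $C$ denotes constants that do not depend on $n$, $h$ or $x$.

### A1. Proof of Theorem 2.1

Differentiation along the diagonal gives $\sum t_j=1$. So $L=\sum t_jK_{a_j}$ has integral one and second moment zero, and it cannot be nonnegative almost everywhere. Its primitive $W_L$ therefore satisfies $W_L(y)>W_L(y')$ for some $y<y'$.

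Place one observation at 0, place $\lfloor nu_0\rfloor$ observations far to the left, and place the others far to the right. If they are far enough away, then at $x=hy$ and $x=hy'$,

$$\hat F_{a_jh}(x)=\frac{\lfloor nu_0\rfloor+W(x/(a_jh))}{n}+o(n^{-1}).$$

At these points the combined estimator equals $\{\lfloor nu_0\rfloor+W_L(x/h)\}/n+o(n^{-1})$. For large $n$ it is greater at $hy$ than at $hy'$. ∎

### A2. Proof of Theorem 2.2

**LEMMA 1.** *Under A1, the function $Q_b/b-Q_c/c$ is nondecreasing for every $F$ and all $0<b<c$.*

*Proof.* First let $F$ have finitely many atoms $x_i$ with masses $p_i$ summing to one, and let $K$ be positive and continuously differentiable. Put $\ell=K'/K$ and $z_i=(Q_b(u)-x_i)/b$. Let $w_i$ be probabilities proportional to $p_iK(z_i)$, and let $\bar z=\sum w_iz_i$.

Differentiating $\sum p_iW(z_i)=u$ in $b$ gives $\partial_bQ_b(u)=\bar z$, so $\partial_bz_i=(\bar z-z_i)/b$. Since $b/Q_b'(u)=\sum p_iK(z_i)$, we obtain

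$$b\,\partial_b\log\frac{Q_b'(u)}b=\frac12\sum_{i,l}w_iw_l(z_i-z_l)\{\ell(z_i)-\ell(z_l)\}.\tag{12}$$

Log-concavity makes the right side nonpositive, which proves this case.

In general, approximate $F$ weakly by finitely supported distributions. Approximate $K$ by its convolutions with narrow normal densities, which are positive, smooth and log-concave. The quantile functions converge almost everywhere, and left continuity gives the claim. ∎

**Sufficiency in (i), and the first part of (ii).** Put $U_j=Q_{a_jh}/a_j$ and $U_{m+1}=0$. Summation by parts gives

$$\tilde Q=\sum_{k=1}^mS_k(U_k-U_{k+1}),\qquad Q_h=\sum_{k=1}^m(U_k-U_{k+1}).\tag{13}$$

By Lemma 1 every bracket is nondecreasing. Since $S\le S_k\le D$, the monotonicity statements follow. The density bound follows from $Q_h(v)-Q_h(u)\ge h(v-u)/K(0)$ for $u<v$.

**Necessity in (i).** We may take $h=1$. For $n=1$ we have $\tilde Q=X_1+S_mW^{-1}$, so $S_m\ge0$.

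Let $k<m$ and let $n$ be odd. Place one observation at 0 and divide the others equally between $\pm d$. All the smoothed medians equal 0, and

$$\frac{Q_{a_j}'(1/2)}{na_j}=\frac1{K(0)+(n-1)K(d/a_j)}.$$

We choose $d$ so that $nK(d/a_k)\to0$ and $nK(d/a_{k+1})\to\infty$. If $K$ has support $[-r,r]$, any fixed $d\in(ra_k,ra_{k+1})$ works. Otherwise, log-concavity implies $K(d/a_k)/K(d/a_{k+1})\to0$ as $d\to\infty$, and we take $d$ with $K(d/a_k)K(d/a_{k+1})=n^{-2}$. In both cases $\tilde Q'(1/2)/n\to S_k/K(0)$. Hence $S_k\ge0$.

**Proof of (5).** Consider a smooth path, with parameter $s$, of bandwidths or of distributions with smooth positive densities. Write $F_j=K_{a_jh}*F$ and $q_j=Q_{a_jh}'$. By the first part of (ii), $\tilde Q$ maps $(0,1)$ onto $\mathbb R$. At $u=T_hF(x)$, implicit differentiation of $\tilde Q(u)=x$ gives

$$\partial_sT_hF(x)=\frac{\sum_jt_jq_j(u)\,(\partial_sF_j)(Q_{a_jh}(u))}{\sum_jt_jq_j(u)}.$$

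Lemma 1 gives $q_j\le a_jq_1$, and the denominator is at least $Sq_1$. Therefore

$$|\partial_sT_hF(x)|\le\frac DS\max_j|(\partial_sF_j)(Q_{a_jh}(u))|.\tag{14}$$

Applied to $F+s(G-F)$, this proves (5) for smooth positive densities.

For general $F$ and $G$, convolve both with a narrow normal density. This does not increase their distance. As its variance tends to zero, the functions (3) converge almost everywhere. The corresponding distribution functions converge weakly, and thus pointwise, because their limits are continuous.

**Proof of (iii).** Take $h=1$ and choose $z_1>z_2$ with $\ell(z_1)>\ell(z_2)$. Use the sample $\{-z_1,-z_2\}$ and $u=\hat F_1(0)$. By (12), $Q_a'(u)/a>Q_1'(u)$ for some $a>1$. Choose the weights so that $S_2>0$ is small. Then $S_1$ is close to $a/(a-1)$, and (13) gives $\tilde Q'(u)<0$. ∎

### A3. Proof of Theorem 2.3

Formula (4) gives $t_1>0$ and

$$0<-\frac{t_{j+1}a_{j+1}}{t_ja_j}=\frac{a(1-a^{-2(m-j)})}{a^{2j}-1}<\lambda:=\frac a{a^2-1}.\tag{15}$$

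For $m=2$ the ratio equals $1/a$, which proves (i).

The inequality $\lambda\le1$ is equivalent to $a\ge(1+\sqrt5)/2$. When it holds, the terms $t_ja_j$ alternate in sign and strictly decrease in size, so $S=S_2>0$. When $\lambda>1$, we have $S_2/t_1\to1-\lambda<0$ as $m\to\infty$. This proves (ii).

If $a\ge2$, then $\lambda\le2/3$. Hence $S\ge t_1/3$ and $D\le3t_1$, which proves (iii). ∎

### A4. Proof of Theorem 2.4

Put $R=D+2a_m+1$ and $\iota(y)=y$.

**LEMMA 2.** *Assume A1, A2 and $S>0$. There is a functional $\Phi$ on the nondecreasing right-continuous functions on $[-R,R]$ such that $T_hF(x)-F(x)=\Phi(F(x+h\,\cdot))$ for every $F$. It has the following properties.*

*(a) $\Phi(c+\lambda G)=\lambda\Phi(G)$ for $c\in\mathbb R$ and $\lambda\ge0$, and $|\Phi(G)|\le G(R)-G(-R)$.*

*(b) $|\Phi(G)-\Phi(\bar G)|\le C\|G-\bar G\|_\infty$.*

*(c) With $\Lambda(g)=\int Lg-g(0)$,*

$$|\Phi(\iota+g)-\Phi(\iota+\bar g)-\Lambda(g-\bar g)|\le C(\|g\|_\infty+\|\bar g\|_\infty)\|g-\bar g\|_\infty.$$

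*Proof.* By equivariance we may take $h=1$ and $x=0$. Extend $T_1$ to bounded nondecreasing functions by $T_1(c+\lambda F)=c+\lambda T_1F$.

Let $Q$ be the generalized inverse of $G$. By A2, $|Q_{a_j}-Q|\le a_j$, and so $|\tilde Q-Q|\le D$. It follows that

$$T_1G(0)=G(-D)+\mathrm{Leb}\{u\in(G(-D),G(D)):\tilde Q(u)\le0\}.$$

For $u$ in this interval, $|Q_{a_j}(u)|\le D+a_j$. These quantiles are thus determined by $G$ on $[-R+1,R-1]$. Hence $\Phi(G)=T_1G(0)-G(0)$ is well defined and satisfies (a). For (b), extend $G$ and $\bar G$ to functions with common limits at $\pm\infty$, without increasing their distance, and apply (5).

By (b), it suffices to prove (c) when $\eta=\|g\|_\infty+\|\bar g\|_\infty$ is small. Since $K$ has bounded variation, $g_j=K_{a_j}*g$ has supremum norm and Lipschitz constant at most $C\|g\|_\infty$ on $[-2,2]$. Thus $u=T_1(\iota+g)(0)$ and $y_j=Q_{a_j}(u)$ satisfy

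$$y_j+g_j(y_j)=u,\qquad\sum t_jy_j=0.$$

Consequently $u=\sum t_jg_j(y_j)$ and $y_j=O(\eta)$.

Define $\bar u$ and $\bar y_j$ in the same way from $\bar g$. Property (b) and the first equation give $|y_j-\bar y_j|\le C\|g-\bar g\|_\infty$. Hence

$$g_j(y_j)-\bar g_j(\bar y_j)=(g_j-\bar g_j)(0)+O(\eta\|g-\bar g\|_\infty).$$

Multiplying by $t_j$ and summing proves (c). ∎

**Decomposition.** Put

$$e=F_n-F,\qquad p(x)=F(x+Rh)-F(x-Rh),\qquad \xi(x)=\sup_{|y|\le Rh}|e(x+y)-e(x)|.$$

Then $\int p=2Rh$ and $p/h\to2Rf$ in $L^1$. Let $N$ be the number of observations in the window $(x-Rh,x+Rh]$. Conditioning on $N$, the Dvoretzky–Kiefer–Wolfowitz inequality and the binomial moments give

$$E\xi^2\le\frac{Cp}n,\qquad E\xi^4\le C\Big(\frac{p^2}{n^2}+\frac p{n^3}\Big).\tag{16}$$

With $L_h=L(\cdot/h)/h$, define the remainder $r$ by

$$\tilde F_h-F=B_h+L_h*e+r.\tag{17}$$

**The remainder.** Lemma 2(b) gives $|r|\le C\xi$. At a point with $F'(x)=f(x)>0$, the profile $\{F(x+h\,\cdot)-F(x)\}/(hf(x))$ tends uniformly to $\iota$. Lemma 2(a) and (c) then give

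$$|r(x)|\le C\xi(x)\Big\{o(1)+\frac{\xi(x)}{hf(x)}\Big\}.\tag{18}$$

By (16) and $nh\to\infty$, we get $(n/h)Er(x)^2\to0$. The same limit holds where $F'(x)=0$, since there $p/h\to0$. The dominating functions $Cp/h$ converge in $L^1$, so

$$E\|r\|^2=o(h/n).$$

**The cross term.** By Lemma 2(a), $r(x)$ depends only on the observations in the window. Given those observations, the conditional mean of $e(x-Rh)$ is

$$-\Big(\frac Nn-p\Big)\frac{F(x-Rh)}{1-p},$$

interpreted as zero if $p=1$. Its absolute value is at most $2\xi(x)$. Also $|(L_h*e)(x)-e(x-Rh)|\le C\xi(x)$. Therefore

$$\Big|E\int r\,(L_h*e)\Big|\le CE\int|r|\xi=o(h/n).$$

**The linear term.** For $s>0$ and $p_s(x)=F(x+s)-F(x)$, uniform continuity of $F$ gives

$$E\|e(\cdot+s)-e\|^2=\frac1n\int p_s(1-p_s)=\frac{s+o(s)}n.$$

Since $\int L=1$,

$$E\|L_h*e\|^2=E\|e\|^2-\frac12\iint L(y)L(z)\,E\|e(\cdot+hy)-e(\cdot+hz)\|^2\,dy\,dz.$$

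The right side equals $MISE(F_n)-(\psi+o(1))h/n$. Finally, $E\int B_h\,(L_h*e)=0$ and $|E\int B_hr|=o(\|B_h\|^2+h/n)$. Squaring (17) now proves (7).

**Positivity of $\psi$.** In this paragraph integrals and norms are over $(0,\infty)$. Put $w=1-W$, $\nu=\int w$ and $\bar w=\sum t_jw(\cdot/a_j)$. Then

$$\psi=2\int\bar w(1-\bar w)=2(S_m\nu-\|\bar w\|^2).$$

Unimodality gives $yK(y)\le\frac12-w(y)$. Hence $\|w\|^2=2\int ywK\le\nu-2\|w\|^2$, that is, $\|w\|^2\le\nu/3$.

The moment conditions on the weights give

$$\sum_jt_jz^{j-1}=\prod_{i=1}^{m-1}\frac{a^{2i}-z}{a^{2i}-1}.$$

Taking $z=a$ and $z=0$, with $a\ge2$, we find

$$S_m\ge1-\sum_{i\ge1}\frac{a-1}{a^{2i}-1}\ge\frac59,\qquad0\le t_1-1\le\frac1{a^2-2}.$$

Write $\bar w=w+\sum_{k\ge2}\tau_kd_k$, where $\tau_k=\sum_{j\ge k}t_j$ and $d_k=w(\cdot/a_k)-w(\cdot/a_{k-1})$. We have $d_k\ge0$ and $\|d_k\|^2\le(a_k-a_{k-1})\|w\|^2$. Since $\tau_2=1-t_1\le0$, it follows that $\|w+\tau_2d_2\|^2\le\frac54\|w\|^2$. By (15), $|\tau_k|\le|t_k|$ and

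$$\sum_{k\ge3}|t_k|\sqrt{a_k}\le\frac1{15}\sum_{i\ge0}40^{-i}<0.07.$$

Thus $\|\bar w\|<1.2\|w\|$, and $\|\bar w\|^2<0.48\nu<S_m\nu$. ∎

### A5. Proof of Theorem 2.5

**Polynomial profiles.** For $v\in\mathbb R^k$, put

$$G_v(y)=y+\sum_{j=1}^k\frac{v_jy^{j+1}}{(j+1)!},\qquad G_{v,\varepsilon}(y)=\frac{G_v(\varepsilon y)}\varepsilon.$$

By symmetry of $K$, the integral $\int G_v(y+\sqrt s\,z)K(z)\,dz$ is a polynomial in $(y,s,v)$. Set it equal to $u$, and let $y(u,s,v)$ be the solution near $(y,u,s)=(0,0,0)$. By the implicit function theorem this solution is smooth, uniformly for bounded $v$. The coefficient $c_m(v)=\partial_s^my(0,0,v)/m!$ is the polynomial of section 2. For $m=2$ it is

$$c_2(v)=\frac{\mu_2^2}{8}(2v_1v_2-v_1^3)-\frac{\mu_4}{24}v_3,$$

which gives (8).

For small $\varepsilon$, the function $G_{v,\varepsilon}$ is increasing on $[-R,R]$, and $u=\varepsilon\Phi(G_{v,\varepsilon})$ solves $\sum t_jy(u,a_j^2\varepsilon^2,v)=0$. By the Lagrange remainder formula, for some $\zeta=O(\varepsilon^2)$,

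$$\sum_jt_jy(u,a_j^2\varepsilon^2,v)=y(u,0,v)+(-1)^{m-1}\varepsilon^{2m}\Big(\prod_ja_j^2\Big)\frac{\partial_s^my(u,\zeta,v)}{m!}.\tag{19}$$

Since $y(u,0,v)=u+O(u^2)$, we obtain, uniformly for bounded $v$,

$$\Phi(G_{v,\varepsilon})=(-1)^m\varepsilon^{2m-1}\Big(\prod_ja_j^2\Big)\{c_m(v)+o(1)\}.\tag{20}$$

**A pointwise bound.** Let $f\in H^k$ with $3\le k\le2m-1$, and write $\rho=\rho_k$. Let $M$ be the uncentered Hardy–Littlewood maximal function of $f^{(k)}$, so that $\|M\|\le C\|f^{(k)}\|$. For $|y|\le R$,

$$F(x+hy)-F(x)=\sum_{j=0}^{k-1}\frac{f^{(j)}(x)(hy)^{j+1}}{(j+1)!}+O(h^{k+1}M(x)).\tag{21}$$

If $f(x)>0$, the sum is $hf(x)G_{v,h\rho}(y)$ with all $|v_j|\le1$, where $G_{v,0}=\iota$. When $h\rho$ is below a small constant, we apply (20) and Lemma 2(b). Otherwise we apply the bound in Lemma 2(a). Together these give

$$|B_h|\le C\{hf\,(h\rho)^{k-1}\min(1,h\rho)+h^{k+1}M\}.\tag{22}$$

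At almost every zero of $f$, the derivatives $f',\dots,f^{(k)}$ vanish and the point is a Lebesgue point of $f^{(k)}$. There (22) also holds, and $|B_h|\le p=o(h^{k+1})$.

**Proof of (i).** Take $k=2m-1$. At a Lebesgue point of $f^{(k)}$ with $f(x)>0$, expansion (21) extends by one more term, with error $o(h^{2m})$. Lemma 2(b) and (20), with $\varepsilon=h$ and $v_j=f^{(j)}(x)/f(x)$, give $h^{-2m}B_h(x)\to\beta(x)$. By (22), $h^{-2m}|B_h|\le C(\omega_k+M)$. Dominated convergence and Theorem 2.4 complete the proof.

**Proof of (ii).** We show that $\omega_k\in L^2$ whenever $k\ge2$ and $f\in H^k$ has monotone tails. On the central interval $\omega_k$ is bounded.

Let $x$ lie in the left tail, with $f(x)>0$ and $M(x)<\infty$. For every $s>0$ we have $0\le f\le f(x)$ on $[x-s,x]$. The Taylor polynomial of $f$ at $x$ of degree $k-1$ is therefore bounded there by $f(x)+s^kM(x)$. Equivalence of norms on polynomials gives

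$$|f^{(j)}(x)|s^j\le C\{f(x)+s^kM(x)\},\qquad j<k.$$

A density is not a polynomial, so $M(x)>0$. The choice $s=(f(x)/M(x))^{1/k}$ yields $\omega_k(x)\le CM(x)$. The right tail is treated in the same way.

**Proof of (iii).** Take $k=3$. Where $\rho=0$, (22) gives $|B_h|\le Ch^4M$. Where $\rho>0$, nonnegativity of $f$ gives

$$0\le f-s|f'|+\tfrac12s^2|f''|+\tfrac12s^3M,\qquad s>0.$$

If $\rho=|f'|/f$, the choice $s=2/\rho$ yields $f\rho^2\le2|f''|+4M/\rho$. Otherwise $f\rho^2=|f''|$, and the same inequality holds.

Hence either $f\rho^3\le8M$ or $f\rho^2\le4|f''|$. In the second case we also have $\rho|f'|\le f\rho^2\le4|f''|$. In both cases (22) implies

$$B_h^2\le C\Big\{h^6\frac{h^2f''^4}{h^2f''^2+f'^2}+h^8M^2\Big\},\tag{23}$$

with the fraction set to zero where $f''=0$.

Define $\Theta(y,z)=z^2\arctan\{y/(hz)\}$, with $\Theta(y,0)=0$. This function is continuously differentiable, and $|\partial_z\Theta|\le4|z|$. Moreover,

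$$\frac d{dx}\Theta(f',f'')=\frac1h\,\frac{h^2f''^4}{h^2f''^2+f'^2}+f'''\,\partial_z\Theta(f',f'').$$

Since $f''\to0$ at $\pm\infty$, integration shows that the fraction in (23) has integral at most $4h\int|f''f'''|$. This proves (10). ∎

### A6. Proof of Theorem 2.6

Suppose that $\Gamma(p+\varepsilon)=\varepsilon$ for every $\varepsilon\ge0$, where $p(y)=y^2$. Then $\Gamma(p)=0$ is a minimum of $\Gamma$. If a continuous $g$ vanishes near 0, both $g$ and $-g$ are permitted directions, so $\int\gamma g=0$. Thus $\gamma=0$ almost everywhere. The direction $g=1$ gives $\int\gamma=1$, a contradiction.

Hence $\Gamma(p+\varepsilon)\ne\varepsilon$ for some $\varepsilon\ge0$. By continuity,

$$\Delta(x)=\Gamma((x+\cdot)^2+\varepsilon)-x^2-\varepsilon$$

has one sign and is bounded away from zero on some interval $[-\delta,\delta]$.

Let $\chi\ge0$ be smooth, compactly supported and equal to 1 near 0. Put $f(x)=\kappa_h(x^2+\varepsilon h^2)\chi(x)$, where $\kappa_h$ is the normalizing constant. For $h\le1$ these densities are bounded in $H^3$, and $\kappa_h$ is bounded away from zero. For small $h$, the derivative of $T_hF-F$ equals $\kappa_hh^2\Delta(x/h)$ on $[-\delta h,\delta h]$. The integral of $(T_hF-F)^2$ over this interval is therefore at least $ch^7$. ∎

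### A7. Proof of Theorem 2.7

A log-concave density is unimodal, so $\omega_3\in L^2$ by Theorem 2.5(ii). On the interval $\{f>0\}$, put

$$v=\frac{f'}f,\qquad w=f''-\frac{f'^2}{2f}.$$

Then $(f'^2/f)'=2vw$ and $f'''=w'+vw$. Also $|vw|\le C\omega_3$, so $vw\in L^2$. Direct calculation gives

$$(f'''-2\theta vw)^2-f'''^2=-2\theta v(w^2)'+4\theta(\theta-1)v^2w^2.$$

At each end of the interval $\log f\to-\infty$, so $\int|v|$ diverges there. Since $\int|v|\,|vw^2|<\infty$, the function $vw^2$ tends to zero along some sequence approaching each end. Integrate by parts along these sequences, using $v'\le0$ for monotone convergence. By (8),

$$\|\beta\|^2-\|\beta_L\|^2=\Big(\frac{a^2\mu_4}{24}\Big)^2\Big\{2\theta\int v'w^2+4\theta(\theta-1)\int v^2w^2\Big\}.$$

Both terms are nonpositive, because $0<\theta\le1$.

Suppose that the first term vanishes. Since $w=f(v'+v^2/2)$, at every point either $v'=0$ or $v'=-v^2/2$. Thus $|v'|\le v^2/2$. As $v$ vanishes at a mode, Gronwall's inequality gives $v\equiv0$. This is impossible for a continuous density, so $\|\beta\|<\|\beta_L\|$.

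The difference of the two MISEs is $h^8(\|\beta\|^2-\|\beta_L\|^2)+o(h^8+h/n)$. It is eventually negative when $\liminf nh^7>0$. ∎

### A8. Proof of Theorem 2.8

Let $\Phi_1(G)$ be the upper right derivative of $T_1G$ at 0. Then $(T_hF)'(x)=\Phi_1(F(x+h\,\cdot))/h$ almost everywhere. As in Lemma 2, $\Phi_1$ depends only on the increments of $G$ on $[-R,R]$ and is positively homogeneous. The function $\tilde Q-SQ_1$ is nondecreasing, and the density of $K*G$ is at most $K(0)$ times the mass within distance 1. Hence

$$0\le\Phi_1(G)\le C\{G(R)-G(-R)\}.\tag{24}$$

For $\|g\|_\infty$ below some $\eta_0>0$, formula (6) reads

$$\Phi_1(\iota+g)=\Big[\sum_j\frac{t_j}{1+g_j'(y_j)}\Big]^{-1}.$$

Now $g_j'$ also has Lipschitz constant at most $C\|g\|_\infty$. The proof of Lemma 2(c) therefore gives the same estimate for $\Phi_1$ in this neighbourhood, with linear part $\int L\,dg$. Combining it with (24), we see that the estimates (b) and (c) hold for $\Phi_1$ whenever one of the two arguments is within $\eta_0/2$ of $\iota$.

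Applying (19) to $\partial_uy$ and using (20) gives

$$\Phi_1(G_{v,\varepsilon})=1+\varepsilon^{2m}\{P(v)+o(1)\},\tag{25}$$

uniformly for bounded $v$, where $P$ is a polynomial.

Take $k=2m$ in (21). The proof of Theorem 2.5(ii) shows that $\omega_k+M\in L^2$. Call $x$ *regular* if $h^k\{\omega_k(x)+M(x)\}<cf(x)$, with $c$ a small constant. Almost every $x$ with $f(x)>0$ is regular for small $h$.

At regular points the profile of $F$ is within $\eta_0/2$ of $\iota$, and (21) and (25) give $|B_h'|\le Ch^k(\omega_k+M)$. At almost all other points, (21) gives

$$f+p/h\le Ch^k(\omega_k+M),$$

so (24) yields the same bound on $B_h'$. At almost every zero of $f$ we have $p/h=o(h^k)$. As in Theorem 2.5(i), $h^{-2m}B_h'$ converges almost everywhere and in $L^2$. Since $h^{-2m}B_h\to\beta$ in $L^2$, the limit is $\beta'$.

Now differentiate (17). At regular points, $hr'$ satisfies the bound $C\xi$ and the bound (18). Elsewhere $|r'|\le C(p+\xi)/h$. By (16) and dominated convergence,

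$$E\|r'\|^2=o\{h^{4m}+(nh)^{-1}\}.$$

Finally, $(L_h*e)'$ has mean zero and $E\|(L_h*e)'\|^2=\|L\|^2/(nh)+O(1/n)$. The theorem follows. ∎

### A9. Proof of Theorem 3.1

Put $Y=\|\tilde F_b-F_n\|$. Lemma 2(b) and (16) give $E\big|Y-\|B_b\|\big|\le C\sqrt{b/n}$, and hence $EY\sim b^{2m}\|\beta\|$. Define $h_0$ like $\hat h$, with $EY$ in place of $Y$. Then $h_0$ is nonrandom and $h_0\sim h_*$.

Replacing one observation changes $\tilde F_b-F_n$ by at most $C/n$, and only within distance $Rb$ of its old and new positions. It therefore changes $Y$ by at most $C/n$. By McDiarmid's inequality, outside an event of probability at most $2e^{-c\log^2n}$,

$$|\hat h/h_0-1|\le\delta:=Cn^{-1/2}b^{-2m}\log n.$$

The condition on $b$ gives $n\delta^2h_0^2\to0$ and $\delta^2=o(h_0)$.

With $J(z)=zK(z)$, we have

$$\partial_h\hat F_{a_jh}(y)=-\frac1h\int J\Big(\frac{y-z}{a_jh}\Big)\,dF_n(z).$$

The function $J$ has bounded variation and integral zero. We may thus subtract $f(x)\,dz$ from $dF_n(z)$ and integrate by parts. For $h_0/2\le h\le2h_0$ and $|y-x|\le Rh$, this gives

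$$|\partial_h\hat F_{a_jh}(y)|\le\frac C{h_0}\{\xi_0(x)+h_0^2M_1(x)\}.$$

Here $\xi_0$ is defined like $\xi$ with a window of radius $4Rh_0$, and $M_1$ is the maximal function of $f'$.

Apply (14), with parameter $h$, to the convolution of $F_n$ with a narrow normal density. The quantiles occurring there lie within $(D+a_m)h$ of $x$. Integrating in $h$ and letting the normal variance tend to zero, we obtain

$$\sup_{|h/h_0-1|\le\delta}|\tilde F_h(x)-\tilde F_{h_0}(x)|\le C\delta\{\xi_0(x)+h_0^2M_1(x)\}.$$

On the exceptional event we use $\|\tilde F_h-F_n\|^2\le2R$ for $h\le1$, which follows from Lemma 2(a). Altogether,

$$E\|\tilde F_{\hat h}-\tilde F_{h_0}\|^2\le C\delta^2\Big(\frac{h_0}n+h_0^4\Big)+Ce^{-c\log^2n}=o\Big(\frac{h_0^2}n\Big).$$

Since $MISE(\tilde F_{h_0})=O(1/n)$, the Cauchy–Schwarz inequality gives

$$MISE(\tilde F_{\hat h})-MISE(\tilde F_{h_0})=o(h_0/n).$$

Applying (9) at $h_0$ completes the proof. ∎
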